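# A necessary and sufficient condition for the structural interpretation of a latent factor model

Claude

*Autonomous unpublished manuscript*

**Summary**. A latent factor model is structural with respect to a treatment or outcome $Z$ if $Z$ is independent of the indicators given the latent variable. VanderWeele and Vansteelandt showed that differences in indicator means across levels of $Z$ must then be proportional to the loadings. This condition is not sufficient, and it can hold even when $Z$ is a function of the indicators. In this paper we give a condition that is both necessary and sufficient. Suppose that the linear one-factor model holds with a continuous latent, exponentially bounded tails and at least three independent errors or blocks of errors. Suppose also that $Z$ is associated with indicators from two blocks. We prove that the observed distribution has a structural representation if and only if some one-factor model holds in each subpopulation defined by $Z$. Loadings, intercepts and error distributions are left free in each subpopulation; their invariance is a conclusion. For binary $Z$, fit in just two groups decides the question. We show that three blocks are needed, describe the case in which $Z$ is related to a single block, and obtain a consistent test with finite-sample level.

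## 1. Introduction

Responses to a multi-item scale are commonly treated as noisy measurements of one latent variable, and that variable is then given a causal role. VanderWeele and Vansteelandt (2022) separated these two steps. The *basic* factor model concerns the indicators alone. The *structural* model further requires other variables to be related to the indicators only through the latent. Their Theorem 1 derives from this requirement a proportionality restriction on conditional means, which they used to reject a structural interpretation of the Satisfaction with Life Scale.

Xu et al. (2026) extended the mean restriction and its tests to several factors, continuous mediators and outcomes, and covariates. Fu and Green (2025) considered tests of equal loadings and error variances across experimental arms. Ying et al. (2025) obtained a generalized tetrad constraint that allows nonlinear models, and noted that it is not sufficient. Independence of contrasts that eliminate the latent has been used in causal discovery (Xie et al., 2020). For the structural hypothesis, each of these is a necessary condition. Passing them leaves open whether some other feature of the same distribution would refute it.

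Here we determine the full empirical content of the hypothesis in the linear model with independent errors. It has long been known that selection acting through the factor preserves the factor model (Meredith, 1964, 1993). We prove a converse: selection that preserves the factor model can always be represented as acting through the factor, or else through a single error term. The second possibility can be recognized from the observed distribution.

The closest precedents known to us are the characterizations of local homogeneity by subpopulation invariance (Ellis, 1993; Ellis and van den Wollenberg, 1993). These range over arbitrary subpopulations of subjects. We use only those defined by one observed variable, of which there may be just two. Our result may also be viewed as a latent variable analogue of an observation of Yule (1903): if two attributes are independent both overall and within each of two strata, then one of them is independent of the stratum.

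## 2. Subpopulations and the Empirical Content of the Structural Model

Let $X=(X_1,\ldots,X_d)'$ be the indicators and let $Z$ be any other random variable or vector. To allow for some correlated errors, we fix a partition of the indicators into $m$ blocks; the usual model has one indicator per block. We say that the *basic model holds* for a distribution on $\mathbb R^d$ if it is the distribution of

$$X=\lambda\eta+\varepsilon \tag{1}$$

for some $\lambda\in\mathbb R^d$, where the scalar $\eta$ and the $m$ error blocks $\varepsilon_I$ are mutually independent. We call these $m+1$ variables the *sources*. Their distributions are unrestricted, and intercepts are absorbed into the errors.

The distribution of $(X,Z)$ is *structural* if it can be generated by such a model with $Z$ independent of $X$ given $\eta$, or equivalently with $\varepsilon$ independent of $(\eta,Z)$. This is the most that observations on $(X,Z)$ could establish about the structural hypothesis. Theorem 1 of VanderWeele and Vansteelandt (2022) gives the necessary condition

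$$\lambda_i\{E(X_j|Z=z)-E(X_j|Z=z^*)\}=\lambda_j\{E(X_i|Z=z)-E(X_i|Z=z^*)\}. \tag{2}$$

We make two assumptions, both about the indicators alone.

(A) In the whole population the basic model holds with $m\ge3$, with every $\lambda_i\neq0$, and with at least four points in the support of $\eta$.

(B) $E\exp(c\|X\|)<\infty$ for some $c>0$.

The support condition holds for the continuous latent of the classical model. Assumption (B) holds for bounded indicators and for normal ones.

A *subpopulation* is an event $\{Z\in B\}$ of positive probability. The basic model holds in it if it holds for the conditional distribution of $X$. The loadings, latent distribution and error distributions may be chosen afresh for each subpopulation, with zero loadings and degenerate sources allowed. Finally, $Z$ is *confined to block* $I$ if it is independent of the vector of indicators outside $I$ but is not independent of $X$. This cannot happen if $Z$ is associated with two indicators from different blocks. All proofs are in the Appendix.

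*Theorem 1*. Under (A) and (B), the distribution of $(X,Z)$ is structural if and only if

1) the basic model holds in every subpopulation; and
2) $Z$ is not confined to a block.

If $Z$ has $p$ levels, $2\le p<\infty$, an equivalent condition is that, for each level $z$, the basic model holds in $\{Z=z\}$ and in $\{Z\ne z\}$, and $1(Z=z)$ is not confined to a block.

For example, let $Z$ denote death during follow-up, and suppose that it is associated with items from two blocks. If a one-factor model holds among those who die, and a possibly different one holds among survivors, then the two can be taken to have the same loadings, intercepts and error distributions. Equation (2) follows, as does every other implication of the structural model for $(X,Z)$. Conversely, any detectable departure from the structural model must destroy the basic model in one of the two groups.

Theorem 1 follows from a complete description of the ways in which condition 1 can hold.

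*Theorem 2*. Under (A) and (B), the following are equivalent:

1) the basic model holds in every subpopulation;
2) the distribution of $(X,Z)$ can be generated by model (1) in such a way that, for one source $S$, the pair $(S,Z)$ is independent of the remaining sources.

The case $S=\eta$ is the structural model. The case $S=\varepsilon_I$ describes, for instance, a treatment that alters one item and has no effect on the latent.

Condition 1 can be written in terms of observed moments. With one indicator per block, the basic model holds in a subpopulation exactly when there are numbers $\mu_i$ and $k_r$ with two properties. First, the joint cumulants in that subpopulation satisfy

$$\operatorname{cum}(X_{i_1},\ldots,X_{i_r})=\mu_{i_1}\cdots\mu_{i_r}k_r\quad\text{whenever } i_1,\ldots,i_r\text{ are not all equal}. \tag{3}$$

Second, the moments corresponding to each of the $d+1$ cumulant sequences $(k_r)_{r\ge1}$ and $(\operatorname{cum}_r(X_i)-\mu_i^rk_r)_{r\ge1}$ have positive semidefinite Hankel matrices. Necessity follows from additivity of cumulants. For sufficiency, Hamburger's theorem supplies sources with these cumulants, and by (B) the moments of $X$ determine its distribution. None of these constraints compares one subpopulation with another.

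Equation (2) does not require any independence among the errors. In that generality condition 1 is vacuous, but (2) can still be strengthened to an identity between distributions.

*Proposition 1*. Suppose that $X=\lambda\eta+\varepsilon$ with $\lambda_1\ne0$, that $\varepsilon$ is independent of $\eta$, and that $Z$ is independent of $X$ given $\eta$. Let $\tilde X$ be a copy of $X$ independent of $(X,Z)$. Then

$$(X+\lambda\tilde X_1/\lambda_1,\;Z)\ \overset{d}{=}\ (\tilde X+\lambda X_1/\lambda_1,\;Z). \tag{4}$$

Taking conditional means in (4) gives (2). Moreover, the right side of (4) is itself a structural model with latent $X_1/\lambda_1$ and dependent errors $\tilde X$. Thus (4) is sufficient for such a model up to the addition of independent noise in the direction $\lambda$.

All of these results can be applied within levels of discrete covariates. A version of Theorem 1 for a multidimensional latent is given in the Appendix.

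## 3. A Statistical Test Based on Fit Within Groups

By Theorem 1, consistent goodness-of-fit tests for the basic model in a single population yield consistent tests of the structural model. We give one construction, using the Gaussian-kernel distance and the concentration argument of Gretton et al. (2012).

Let $\phi_Q$ be the characteristic function of a distribution $Q$, let $\gamma$ be the standard normal distribution on $\mathbb R^d$, and let $\mathcal M$ be the set of distributions for which the basic model holds. Define

$$D(Q,Q^*)=\Big\{\int|\phi_Q-\phi_{Q^*}|^2\,d\gamma\Big\}^{1/2},\qquad \Delta(Q)=\inf_{Q^*\in\mathcal M}D(Q,Q^*).$$

Suppose that $Z$ has $p$ levels and that we observe $N$ independent copies of $(X,Z)$. Consider the $L\le 2p$ distinct subpopulations of the form $\{Z=z\}$ or $\{Z\neq z\}$. For each, let $Q_B$ be the conditional distribution of $X$, $N_B$ the number of subjects, and $\hat Q_B$ their empirical distribution. We reject when

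$$T=\max_{B:\,N_B>0}\sqrt{N_B}\,\Delta(\hat Q_B)>1+\sqrt{\log(L/\alpha)}.$$

*Theorem 3*. If the distribution of $(X,Z)$ is structural, the rejection probability is at most $\alpha$ for every $N$. Suppose instead that it is not structural, that (A) and (B) hold, and that no $1(Z=z)$ is confined to a block. Then $\delta=\Delta(Q_B)>0$ for one of the $L$ subpopulations, and

$$P(\text{no rejection}\mid N_B)\le\exp\Big[-\big\{\delta\sqrt{N_B}-2-\sqrt{\log(L/\alpha)}\big\}_+^2\Big].$$

In particular, the power tends to one.

The critical value is conservative, and we do not provide an algorithm for the infimum defining $\Delta$. Replacing the infimum by a lower bound preserves the level; replacing it by a local minimum need not.

## 4. Examples

### 4.1 Violations that moment restrictions miss

Let $X_i=\eta+\varepsilon_i$ for $i=1,\ldots,d$, with $d\geq3$ and independent standard normal sources. Let $\bar X$ be the mean of the items and let $Z=1(\bar X>0)$, as when a referral is made on the basis of a scale score. The indicators then determine the outcome completely.

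Since $X-\bar X\mathbf 1$ is independent of $(\bar X,Z)$, both (2) and (4) hold, and the item contrasts are jointly independent of $Z$. Also

$$\operatorname{Var}(X|Z)=I_d+v\mathbf 1\mathbf 1',\qquad v=(1+1/d)(1-2/\pi)-1/d>0.$$

Hence the restrictions in Theorem 3.1 of Xu et al. (2026) hold exactly, as does strict factorial invariance of means and covariances (Meredith, 1993).

The distribution is nevertheless not structural. By Lemma 1 of the Appendix, any representation with independent errors has normal errors of variance one. A structural representation would therefore give $X$ a positive density everywhere conditional on $Z=1$. By Theorem 1 the basic model fails in one of the groups, and the test of Section 3 has power tending to one.

More generally, no fixed number of moments suffices. With the same indicators, let

$$P(Z=1|\eta,X)=\tfrac14+\tfrac12 1(\eta>0)+q(X_1-X_2),$$

where $|q|\le 1/4$, and $q$ is non-zero and orthogonal to all polynomials of degree at most $r$ under the distribution of $X_1-X_2$. By normality, the conditional expectation given $X_1-X_2$ of a polynomial in $X$ of degree at most $r$ is such a polynomial. The within-group moments up to order $r$ are thus those of the structural model with $q=0$. But $Z$ is not independent of $X_1-X_2$, so the distribution is not structural.

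### 4.2 The role of the conditions

*Three blocks are needed.* Let $X_i=\eta+\varepsilon_i$ for $i=1,2$, with standard normal $\eta$ and independent unit exponential errors. Let $Z=1(X_1>X_2)$. The variables $M=\min(\varepsilon_1,\varepsilon_2)$, $W=|\varepsilon_1-\varepsilon_2|$ and $Z$ are independent, and

$$X_1=(\eta+M)+ZW,\qquad X_2=(\eta+M)+(1-Z)W.$$

The basic model therefore holds in both groups, and $Z$ is associated with both indicators. The two mean differences are $1$ and $-1$. Since $\operatorname{Cov}(X_1,X_2)>0$ forces loadings of the same sign, (2) fails.

*Fit of covariance matrices is not enough.* Let $Z=\pm1$ with equal probability, independently of independent standard normal $\zeta,\varepsilon_1,\ldots,\varepsilon_d$, with $d\ge3$. Put $X_1=(3\zeta+Z)/2+\varepsilon_1$ and $X_j=\zeta+Z+\varepsilon_j$ for $j\ge2$. Each group follows a normal factor model. The pooled covariance matrix has one-factor form with equal loadings, all off-diagonal entries being $2$. Yet the mean difference is $1$ for the first item and $2$ for the others.

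*With more than two levels, fit in the individual levels is not enough.* With the indicators of Section 4.1, let $Z=1$ if $\eta>0$, and otherwise let $Z=2$ or $3$ according to the sign of $\varepsilon_1$. The sources remain independent within each level, but levels 2 and 3 violate (2).

*Theorem 2 needs some condition on the support.* Let $X_i=\eta+\varepsilon_i$ for $i=1,2,3$, with $\eta$ uniform on $\{0,1\}$, $\varepsilon_1$ uniform on $(0,4)$, and the other errors normal. Let $Z=1$ if $\eta=1(\varepsilon_1>2)$ and $Z=0$ otherwise. The basic model holds in the two groups with loadings $(3,1,1)$ and $(-1,1,1)$, which is incompatible with condition 2 of Theorem 2. We have not settled the case of exactly three support points.

## 5. Implications and Conclusions

First, the gap between the basic and the structural model has an exact description. Apart from variables confined to one block, it is the gap between a factor model that holds in a population and one that also holds after selection on $Z$. Once the conditions of Theorem 1 are met, no further observable restriction on $(X,Z)$ remains to be found.

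Second, studies of measurement invariance usually impose equal loadings, equal intercepts and equal error variances in successive steps. These are distinct hypotheses about means and covariances. For two groups and full distributions, under the conditions of Theorem 1, all of them follow from fit of the basic model in each group and in the pooled population.

Third, the conclusion is that the data are compatible with a structural model. It does not identify the mechanism, since any distribution of $(X,Z)$ can also be generated by drawing $Z$ from its conditional distribution given $X$. The result also depends on linearity and on independence of the sources, which for ordinal items are usually approximations. Whether a comparable characterization holds for nonlinear item response models is a question that we leave open.

**Appendix**

*Notation.* Dividing $X_i$ by $\lambda_i$ affects none of the conditions in Theorems 1 and 2, so in proving them we take $\lambda=\mathbf 1$. Write $w=t_1+\cdots+t_d$ and $\partial_i=\partial/\partial t_i$.

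By (B), the moment generating function (mgf) of $X$ is finite on an open cube $\Omega$ centered at zero, in the whole population and in every subpopulation. If a sum of independent vectors has a finite mgf at $t$, so does each summand. All mgfs below are therefore positive and real analytic on the relevant domains; when a loading vector is zero we take the latent to be zero. We use repeatedly that a finite measure is determined by an mgf that is finite near zero. Model (1) gives

$$Ee^{t'X}=\psi(w)\chi(t),\qquad\chi(t)=\prod_I\chi_I(t_I),$$

where $\psi$ and $\chi_I$ are the mgfs of $\eta$ and $\varepsilon_I$. For a Borel set $B$ put

$$R_B(t)=E\{e^{t'X}1(Z\in B)\}/Ee^{t'X}.$$

This is additive in $B$, and $R_B(0)=P(Z\in B)$. Let $\mathcal V_0$ be the space of analytic functions on $\Omega$ that depend only on $w$, and $\mathcal V_I$ the space of those that depend only on $t_I$.

The first lemma is a form of the identification argument of Kotlarski (1967).

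*Lemma 1.* Suppose that a distribution has a basic representation $\mu\zeta+e$, and that its mgf on $\Omega$ equals $\Phi(w)\prod_I\Theta_I(t_I)$, where the factors are positive, analytic and equal to one at zero. Then $\Phi$ and every $\Theta_I$ are mgfs of probability distributions. If $\log\Phi$ is not linear, then $\mu$ is a non-zero multiple of $\mathbf 1$ and $\Theta_I$ is the mgf of a translate of $e_I$.

*Proof.* If $\Phi(w)=e^{bw}$, then $\Phi$ is the mgf of a point mass. Setting $t=0$ outside $I$ shows that $\Theta_I$ is the mgf of $\mu_I\zeta+e_I-b\mathbf 1$.

Otherwise let $\psi_0$ be the mgf of $\zeta$. For $i,j$ in different blocks, applying $\partial_i\partial_j$ to the log mgf gives

$$(\log\Phi)''(w)=\mu_i\mu_j(\log\psi_0)''(\mu't).$$

The left side is non-zero somewhere, so all these products $\mu_i\mu_j$ have the same non-zero value. Since $m\geq3$, for any two indices there is a third that shares a block with neither. Hence $\mu=\mu_1\mathbf 1$ with $\mu_1\ne0$. Integrating twice gives $\Phi(w)=e^{bw}\psi_0(\mu_1w)$ for some $b$, which is an mgf. Setting $t=0$ outside $I$ now shows that $\Theta_I$ is the mgf of $e_I-b\mathbf 1$. ∎

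The next lemma is the main step.

*Lemma 2.* Suppose that $0<P(Z\in B)<1$ and that the basic model holds in $\{Z\in B\}$ and in $\{Z\notin B\}$. Then $R_B$ belongs to $\mathcal V_0$ or to some $\mathcal V_I$.

*Proof.* Let $\mu,\nu$ be the loadings in the two groups and $\psi_0,\psi_1$ the mgfs of their latents. Put $F=\psi(w)R_B$ and $G=\psi(w)(1-R_B)$. There are analytic functions $a_I,b_I$ such that

$$F=\psi_0(\mu't)\exp\sum_Ia_I(t_I),\qquad G=\psi_1(\nu't)\exp\sum_Ib_I(t_I),\qquad F+G=\psi(w). \tag{5}$$

Call a pair $i\in I$, $j\in J$ with $I\ne J$ *active* if $(\partial_i-\partial_j)F$ is not identically zero. By (5), $(\partial_i-\partial_j)G=-(\partial_i-\partial_j)F$, so this definition is symmetric in the two groups.

*Step 1: for an active pair, $\mu_i=\mu_j$ and $\nu_i=\nu_j$.* By symmetry it is enough to derive a contradiction from $\nu_i\ne\nu_j$. Choose $t^0\in\Omega$ at which $(\partial_i-\partial_j)F\ne0$, let $w^0$ be the sum of its coordinates, and choose $k$ in a third block. Add small numbers $x,y,s$ to coordinates $i,j,k$ of $t^0$, and write

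$$\ell=x+y,\qquad u=\mu_ix+\mu_jy,\qquad v=\nu_ix+\nu_jy.$$

By supposition $v$ is not a multiple of $\ell$. Equation (5) takes the form

$$\psi(w^0+\ell+s)=A_0(x,y)\tilde f(u,s)+A_1(x,y)\tilde g(v,s).$$

Here $A_0=\exp(a_I+a_J)$ and $A_1=\exp(b_I+b_J)$ are positive and do not involve $s$, and all the functions are analytic near zero. For $c\in\mathbb R^4$, apply $\sum_{r=0}^3c_r\partial_s^r$ at $s=0$. This gives

$$h(\ell)=A_0(x,y)f(u)+A_1(x,y)g(v), \tag{6}$$

where $h,f,g$ are analytic functions of one variable that depend linearly on $c$. We can thus choose $c\neq0$ to satisfy the three linear conditions

$$f(0)=g(0)=f'(0)=0.$$

Then also $h(0)=0$. With $\pi(\eta)=\sum_rc_r\eta^r$ we have $h(\ell)=E\{\pi(\eta)e^{(w^0+\ell)\eta}\}$, and hence

$$\sum_{r=0}^3c_rh^{(r)}(0)=E\{\pi(\eta)^2e^{w^0\eta}\}>0,$$

because a non-zero polynomial of degree at most three cannot vanish at four support points. So $h$ is not identically zero. We contradict this in each of three exhaustive cases.

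(a) *$u$ is a multiple of $\ell$, possibly zero.* On the line $\ell=0$, equation (6) reads $A_1g(v)=0$. Since $v$ is non-constant on this line, $g\equiv0$. Applying $\partial_x-\partial_y$ to (6) now gives $\{(\partial_x-\partial_y)A_0\}f(u)=0$. Because $\mu_i=\mu_j$, the value of $(\partial_x-\partial_y)\log A_0$ at zero equals $(\partial_i-\partial_j)\log F(t^0)$, which is non-zero. Hence $f(u)=0$ for all $(x,y)$ near zero, and $h\equiv0$.

(b) *$u$ is a non-zero multiple of $v$.* On the line $v=0$, equation (6) reads $h(\ell)=0$. Since $\ell$ is non-constant on this line, $h\equiv0$.

(c) *$\ell,u,v$ are pairwise linearly independent.* We compare lowest-order terms, as in the classical bound on the rank of a web (Blaschke and Bol, 1938). Let $n$ be the smallest order at which one of $h,f,g$ has a non-zero Taylor coefficient, and call their coefficients of this order $h_n,f_n,g_n$. Then $n\geq1$, and (6) gives

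$$h_n\ell^n=A_0(0,0)f_nu^n+A_1(0,0)g_nv^n.$$

If $n=1$, then $f_1=0$, and independence of $\ell$ and $v$ gives $h_1=g_1=0$. If $n\ge2$, the forms $\ell^n,u^n,v^n$ are linearly independent by the Vandermonde determinant, so again all three coefficients vanish. There is therefore no such $n$, and $h\equiv0$.

*Step 2: for an active pair, $R_B$ depends only on $(t_I,t_J)$.* By Step 1, $\partial_i-\partial_j$ annihilates both $\psi_0(\mu't)$ and $\psi_1(\nu't)$. Applying it to (5) gives

$$F\,(\partial_ia_I-\partial_ja_J)+G\,(\partial_ib_I-\partial_jb_J)=0.$$

The first term is $(\partial_i-\partial_j)F$, which is non-zero on a non-empty open set. On that set

$$\frac{R_B}{1-R_B}=\frac FG=-\frac{\partial_ib_I-\partial_jb_J}{\partial_ia_I-\partial_ja_J}.$$

So for $l\notin I\cup J$ we have $\partial_lR_B=0$ there, and by analyticity on all of $\Omega$.

*Step 3.* If no pair is active, all the first partial derivatives of $F$ agree. As $\Omega$ is convex, $F$ then depends only on $w$, and $R_B\in\mathcal V_0$.

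If $(i,j)$ is active, take $k$ in a third block $K$. Since $\partial_i-\partial_j=(\partial_i-\partial_k)-(\partial_j-\partial_k)$, one of $(i,k)$ and $(j,k)$ is active, say the former. By Step 2, $R_B$ depends only on $(t_I,t_J)$ and also only on $(t_I,t_K)$. Thus $R_B\in\mathcal V_I$. ∎

*Proof of Theorem 2.* Under condition 2 the sources remain independent given $Z\in B$, which gives condition 1. Now assume condition 1. By Lemma 2, every $R_B$ lies in one of the $m+1$ spaces; this is trivial when $P(Z\in B)$ is zero or one. We first show that one space contains them all, using the following property.

(S) A function in one of the spaces that is a sum of two functions, each from some other of the spaces, is constant.

If the function lies in $\mathcal V_0$, differentiate with respect to a coordinate in a block used by neither summand. Suppose that it lies in $\mathcal V_I$, and let $i\in I$. If neither summand is taken from $\mathcal V_0$, apply $\partial_i$. Otherwise at most one other block is used, and we apply $\partial_i-\partial_k$ with $k$ outside both that block and $I$. These choices are possible because $m\ge3$, and they prove (S).

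By (S), a non-constant function lies in at most one space, and the sum of non-constant functions from two different spaces lies in none. Additivity then shows that disjoint sets with non-constant $R$ have the same space. For arbitrary $B$ and $B^*$, apply this to $B\cap B^*$, $B\setminus B^*$ and $B^*\setminus B$. It follows that $R_B$ and $R_{B^*}$ lie in a common space. Hence one space contains every $R_B$.

Let $S$ be the corresponding source, namely $\eta$ for $\mathcal V_0$ and $\varepsilon_I$ for $\mathcal V_I$. The mgf of $X$ given $Z\in B$ is $\psi(w)\chi(t)R_B(t)/P(Z\in B)$. By Lemma 1, the product of $R_B$ with the mgf of $S$ is therefore the mgf of a non-negative measure $\rho_B$ of mass $P(Z\in B)$. For null events take $\rho_B=0$. By uniqueness, $\rho_B$ is finitely additive in $B$, and it is the distribution of $S$ when $B$ is the whole space. In particular,

$$0\le\rho_B(C)\le\min\{P(S\in C),P(Z\in B)\}.$$

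Define $H(s,z)=\rho_{(-\infty,z]}((-\infty,s])$, with intervals understood coordinatewise. Additivity makes its rectangle increments non-negative. The displayed bound gives right continuity and the correct limits at infinity. Thus $H$ is the distribution function of a pair $(S^*,Z^*)$.

Draw the remaining sources from their original distributions, independently of one another and of this pair, and form $X^*$ by (1). For every lower orthant $B$ and every $t\in\Omega$,

$$E\{e^{t'X^*}1(Z^*\in B)\}=\psi(w)\chi(t)R_B(t)=E\{e^{t'X}1(Z\in B)\}.$$

Therefore $(X^*,Z^*)$ has the distribution of $(X,Z)$, which is condition 2. ∎

*Proof of Theorem 1.* Suppose that the distribution is structural. Condition 1 follows from Theorem 2. Covariances between blocks are non-zero by (A), so every loading in the structural representation is non-zero. Suppose that $Z$ is independent of some $X_j$. In that representation,

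$$E(e^{sX_j}|Z\in B)=E(e^{s\lambda_j\eta}|Z\in B)\,Ee^{s\varepsilon_j},$$

and so $Z$ is independent of $\eta$. As $\varepsilon$ is independent of $(\eta,Z)$, $Z$ is then independent of $X$. This proves condition 2.

Conversely, under condition 1 take the representation in Theorem 2. If $S=\eta$, it is structural. If $S=\varepsilon_I$, then $Z$ is independent of the indicators outside $I$. By condition 2 it is independent of $X$, and drawing $Z$ independently of all the sources gives a structural representation.

When $Z$ has finitely many levels, necessity of the alternative condition follows by applying the above to each $1(Z=z)$. For sufficiency, apply Lemma 2 to $B=\{z\}$. If $R_{\{z\}}\in\mathcal V_I$, setting $t_I=0$ shows that $1(Z=z)$ is independent of the indicators outside $I$. It is then independent of $X$, and $R_{\{z\}}$ is constant. So every $R_{\{z\}}$ lies in $\mathcal V_0$. Lemma 1 supplies the measures $\rho_{\{z\}}$, and we complete the construction as before with $P(\eta^*\in C,Z^*=z)=\rho_{\{z\}}(C)$. ∎

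*Proof of Proposition 1.* Write $\tilde X=\lambda\tilde\eta+\tilde\varepsilon$, with $(\tilde\eta,\tilde\varepsilon)$ a copy of $(\eta,\varepsilon)$ independent of $(\eta,\varepsilon,Z)$. The first components of the two sides of (4) are

$$\lambda(\eta+\tilde\eta)+\varepsilon+\lambda\tilde\varepsilon_1/\lambda_1\qquad\text{and}\qquad\lambda(\eta+\tilde\eta)+\tilde\varepsilon+\lambda\varepsilon_1/\lambda_1.$$

The vectors $\varepsilon$ and $\tilde\varepsilon$ are independent, identically distributed, and jointly independent of $(\eta,\tilde\eta,Z)$. Exchanging them proves (4). ∎

*Proof of Theorem 3.* Let $\hat Q$ be the empirical distribution of $n$ independent draws from $Q$. Then

$$E\,D(\hat Q,Q)^2=n^{-1}\int(1-|\phi_Q|^2)\,d\gamma\le1/n.$$

The squared distance between point masses at $x$ and $y$ is $2-2e^{-\|x-y\|^2/2}$. Changing one observation therefore changes $D(\hat Q,Q)$ by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) gives

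$$P\{\sqrt n\,D(\hat Q,Q)\ge1+x\}\le e^{-x^2},\qquad x\geq0. \tag{7}$$

We apply this to each subpopulation, conditionally on which subjects belong to it. Under the structural model $\Delta(\hat Q_B)\le D(\hat Q_B,Q_B)$, and a union bound gives the level. In general $\Delta(\hat Q_B)\ge\Delta(Q_B)-D(\hat Q_B,Q_B)$, so (7) also gives the power bound.

Under the stated alternative, Theorem 1 gives some $Q_B\notin\mathcal M$. It remains to show that $\Delta(Q)=0$ implies $Q\in\mathcal M$. Let $Q_n\in\mathcal M$ with $D(Q_n,Q)\to0$. Along a subsequence $\phi_{Q_n}\to\phi_Q$ almost everywhere, and hence $Q_n\to Q$ weakly. Represent $Q_n$ as the distribution of $\mu_n\zeta_n+e_n$, with $\|\mu_n\|=1$ and with zero a median of $\zeta_n$.

Since $|\phi_{\zeta_n}(s)|\ge|\phi_{Q_n}(s\mu_n)|$ and the $Q_n$ are tight, the symmetrizations of the $\zeta_n$ are tight. The symmetrization inequality then makes the $\zeta_n$ tight, and hence also the $e_n$. Along a further subsequence the loadings converge and the sources converge in distribution. Independence is preserved in the limit, so $Q\in\mathcal M$. ∎

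We finally consider a multidimensional latent. Here the loading matrix is held fixed across subpopulations, and no support condition is needed.

*Generalization of Theorem 1.* Suppose that (B) holds and that $X=\Lambda\eta+\varepsilon$, where $\eta\in\mathbb R^q$ and $\varepsilon_1,\ldots,\varepsilon_d$ are mutually independent. Suppose that $\Lambda$ has rank $q$ after deletion of any two rows. Then $(X,Z)$ has a structural representation with loading matrix $\Lambda$ if and only if such a factor model, with loading matrix $\Lambda$ and arbitrary source distributions, holds in every subpopulation, and $Z$ is not confined to a single indicator.

*Proof.* Necessity follows as in Theorem 1, because $\Lambda$ has rank $q$ after deletion of a row.

For sufficiency, let $\mathcal K=\ker\Lambda'$. By the rank condition, $n\mapsto(n_k,n_l)$ maps $\mathcal K$ onto $\mathbb R^2$ whenever $k\neq l$. Equation (5) holds with $\Lambda't$ in place of $w$, $\mu't$ and $\nu't$. Differentiating along $n\in\mathcal K$ gives

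$$F\sum_in_ia_i'(t_i)+G\sum_in_ib_i'(t_i)=0.$$

If $R_B$ depends on $t_k$ and $n_k=0$, the argument of Step 2 forces $\sum_in_ia_i'\equiv0$.

Suppose that $R_B$ depends on two coordinates $t_k$ and $t_l$. The distinct hyperplanes $\{n_k=0\}$ and $\{n_l=0\}$ of $\mathcal K$ span $\mathcal K$, so $\sum_in_ia_i'(t_i)\equiv0$ for every $n\in\mathcal K$. Each $a_i'$ is then constant, and the vector of these constants equals $\Lambda c$ for some $c$. Thus $F$ is a positive multiple of $e^{c'\Lambda't}\psi_0(\Lambda't)$, which is the mgf of a non-negative measure evaluated at $\Lambda't$.

So every $R_B$ is a function of $\Lambda't$ or of a single coordinate. Property (S) holds for these spaces. It is immediate if only coordinate spaces are involved, and otherwise follows by differentiating along vectors $n\in\mathcal K$ with $(n_k,n_l)=(1,0)$. As in Theorem 2, one space therefore contains every $R_B$.

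If this is the space of functions of $t_i$, then $Z$ is independent of the other indicators and hence of $X$, so the distribution is structural. If it is the space of functions of $\Lambda't$, then by (S) each $R_B$ is constant or depends on at least two coordinates. In either case $\psi R_B$ is the mgf of a non-negative measure, and the construction in Theorem 2 applies with $S=\eta$. ∎
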